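# Dimension-Free Rates Need Exponentially Many Samples: Sharp Thresholds for Sinkhorn and Entropic Barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy-regularized barycenters and their coefficients can be estimated at rates whose exponents do not depend on the dimension $d$. We ask how many samples are needed before these rates say anything. Let the references be $\sigma$-subgaussian, fix $\kappa=\sigma^2/(2\epsilon)$, and let $d\to\infty$. For $\kappa\ge1$, synthesis of a Sinkhorn barycenter has a sharp threshold at $\log n\sim OT_2^\epsilon(\gamma,\gamma)/\epsilon$, where $\gamma=\mathcal N(0,\frac{\sigma^2}{2}I_d)$. Below it, every estimator has worst-case excess risk of order $d$. Above it, the plug-in estimator has exponentially small risk. For the entropic barycenter the threshold is discontinuous: no samples are needed when $\kappa\le1$, and $(e\kappa)^{d/2-o(d)}$ are needed when $\kappa>1$. This exponent is exact for one reference. We also find the leading constant of the minimax risk on an exponentially long range of sample sizes, where regularization turns out to give no statistical benefit. Finally, for large $\kappa$, recovering barycentric coefficients takes exponentially many samples even for an exact barycenter of two references with a spectral gap.

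## 1 INTRODUCTION

Entropic regularization is a standard remedy for the curse of dimensionality in optimal transport. Mallery, Murphy and Aeron (2025), cited below as MMA, develop this view for two tasks. *Synthesis* computes a regularized barycenter of $m$ reference measures, and *analysis* recovers the weights from a barycenter. Given $n$ samples from each subgaussian reference, their Theorem 3.1 bounds the excess risk of synthesis by $mC^*_{d,\epsilon,\sigma}/\sqrt n$. Their Theorem 4.2 and its corollaries give rates for analysis whose exponents are also free of $d$.

The dimension remains in the constants, and these decide how large $n$ must be before the bounds are useful. We show that the constants must be exponentially large, whatever the estimator. For synthesis we identify the base of the exponential in the required sample size.

Section 2 proves an inequality for entropic plans and a uniform law of large numbers. Sections 3 and 4 treat synthesis and analysis. All proofs are in the Appendix.

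### 1.1 Notation and Background

**Notation:** $B_R$ is the closed ball of radius $R$ about the origin in $\mathbb R^d$. We write $\mathcal P_2$ for the probability measures with finite second moment $M_2$, and $\mathcal P^N(\Omega)$ for those with at most $N$ atoms, all in $\Omega$. The empirical measure of $n$ independent draws from $\nu$ is $\hat\nu$. The letter $C$ denotes absolute constants. A quantity is *exponentially small* if it is at most $e^{-c_0d}$ for all large $d$, with $c_0>0$ independent of $d$.

For $\mu,\nu\in\mathcal P_2$, let
$$OT_2^\epsilon(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int\tfrac12\|x-y\|^2d\pi+\epsilon KL(\pi\|\mu\otimes\nu),$$
$$\mathcal S_2^\epsilon(\mu,\nu)=OT_2^\epsilon(\mu,\nu)-\tfrac12OT_2^\epsilon(\mu,\mu)-\tfrac12OT_2^\epsilon(\nu,\nu).$$
For references $\mathcal V=\{\nu_j\}_{j=1}^m$ and weights $\lambda$ in the simplex, the entropic and Sinkhorn barycenter functionals are
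$$F^\epsilon_{\lambda,\mathcal V}(\mu)=\sum_j\lambda_jOT_2^\epsilon(\mu,\nu_j),\qquad S^\epsilon_{\lambda,\mathcal V}(\mu)=\sum_j\lambda_j\mathcal S_2^\epsilon(\mu,\nu_j).$$

We use two normalizations of subgaussianity:
$$\mathcal G_\sigma=\Big\{\nu:\sup_{\|v\|=1}\int e^{\langle v,y\rangle^2/\sigma^2}d\nu\le2\Big\},\qquad \mathcal H_\sigma=\Big\{\nu:\int e^{\langle t,y\rangle}d\nu\le2e^{\sigma^2\|t\|^2/4}\ \ \forall t\Big\}.$$
The first is the class of MMA. The second contains it, by Young's inequality, and also contains $\gamma=\mathcal N(0,\frac{\sigma^2}2I_d)$. Below, $\mathcal C$ denotes either class.

An estimator $\hat\mu\in\mathcal P_2$ sees $n$ independent samples from each reference. The minimax excess risks are
$$\mathcal R_n^F(\mathcal C)=\inf_{\hat\mu}\sup_{\mathcal V\subset\mathcal C}\mathbb E\Big[F^\epsilon_{\lambda,\mathcal V}(\hat\mu)-\min_{\mathcal P_2}F^\epsilon_{\lambda,\mathcal V}\Big],\qquad \mathcal R_n^S(\mathcal C)=\inf_{\hat\mu}\sup_{\mathcal V\subset\mathcal C}\mathbb E\Big|S^\epsilon_{\lambda,\mathcal V}(\hat\mu)-\min_{\mathcal C}S^\epsilon_{\lambda,\mathcal V}\Big|.$$
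For $\mathcal C=\mathcal G_\sigma$ these are the losses in MMA's Theorem 3.1. The constant estimator $\delta_0$ has risk $O(d)$, so a risk of order $d$ is as bad, up to constants, as ignoring the data.

Put $\kappa=\sigma^2/(2\epsilon)$ and
$$\Gamma(\kappa)=\min_{0\le c<1}\Big\{\kappa(1-c)-\tfrac12\log(1-c^2)\Big\},\qquad\Lambda(\kappa)=\tfrac12\log(e\kappa).$$
Both functions are continuous and increasing. The optimal self-coupling of $\gamma$ is Gaussian (Janati et al., 2020b), so $OT_2^\epsilon(\gamma,\gamma)=\epsilon d\,\Gamma(\kappa)$. For $\kappa\ge1$,
$$\Lambda(\kappa)<\Gamma(\kappa)\le\Lambda(\kappa+\tfrac13).\tag{1}$$
The first inequality follows from $1-c>(1-c^2)/2$, and the second from the choice $c=1-1/(2\kappa)$.

### 1.2 Main Contributions

#### 1.2.1 Information in Entropic Plans

Proposition 2.1 bounds a Rényi information of every entropic plan on a ball by the self-transport cost of a Gaussian. Theorem 2.2 turns this into a uniform law of large numbers that takes effect at the optimal exponential sample size.

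#### 1.2.2 Thresholds for Synthesis

When $\kappa\ge1$, the threshold for Sinkhorn barycenters is $e^{\Gamma(\kappa)d}$, for all $m$ and $\lambda$ (Theorem 3.1). When $\kappa>1$, the threshold for entropic barycenters is $(e\kappa)^{d/2}$ for $m=1$, and lies between this and $(e(\kappa+\frac13))^{d/2}$ for all $m$ (Theorem 3.2). Theorem 3.3 gives the leading constant of the risk below the threshold.

#### 1.2.3 A Lower Bound for Analysis

Theorem 4.1 shows that coefficient recovery can need $(c_1\kappa/\log\kappa)^{d/4}$ samples under the hypotheses of MMA's Theorem 4.2. We do not claim that this exponent is sharp.

### 1.3 Related Work

The $n^{-1/2}$ rate for the entropic cost is due to Genevay et al. (2019) and Mena and Niles-Weed (2019). Versions for barycenters appear in Luise et al. (2019), in Yang et al. (2023) for $m=1$, and in MMA. Their constants depend on $d$ in an unspecified way. Our measures live at radius $R\asymp\sigma\sqrt d$. There the bounds of Rigollet and Stromme (2022) involve $e^{O(R^2/\epsilon)}=e^{O(\kappa d)}$, and the covering number in Stromme (2023) is $d^{\Theta(d)}$.

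The closest lower bound is that of Leung, Okada and Wong (2026). For fixed $d>4$, they show that the minimax rate for the quadratic entropic cost on $[0,1]^d$ is $n^{-2/d}\wedge n^{-1/2}\epsilon^{1-d/4}$, up to logarithms and constants depending on $d$. This locates a transition at $n\asymp\epsilon^{-d/2}$ as $\epsilon\to0$, but leaves open the growth in $d$ at fixed $\epsilon$. To our knowledge, no earlier work identifies the base of the exponential, for barycenters or for the cost.

Several ingredients are borrowed.

- The four-point identity behind Proposition 2.1 is the cyclical invariance of Bernton, Ghosal and Nutz (2022). Passing to $x+y$ is Minty's trick, used for entropic transport by Carlier, Pegon and Tamanini (2023).
- Our sampling step is a soft-covering argument (Han and Verdú, 1993).
- Bounds of order $\sqrt{N/n}$ for barycenters with $N$ atoms are due to Portales, Pauwels and Cazelles (2025).
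- The likelihood form of the case $m=1$ comes from Rigollet and Weed (2018) and Yang et al. (2023). The latter also observe that an estimator with $n$ atoms cannot carry more than $\log n$ nats.
- The collapse of entropic barycenters to a point at large $\epsilon$ is known for Gaussians (Janati et al., 2020a).
- Random supports and hidden signs are standard in lower bounds (Paninski, 2008; Niles-Weed and Rigollet, 2022).

## 2 ANALYTIC PROPERTIES OF ENTROPIC PLANS

For $R>0$, let $K_R=\exp\big(d\,\Gamma(R^2/(\epsilon d))\big)$.

**Proposition 2.1.** *Let $\mu,\nu$ be compactly supported. Let $\pi\in\Pi(\mu,\nu)$ have density $p(x,y)=e^{(f(x)+g(y)-\|x-y\|^2/2)/\epsilon}$ with respect to $\mu\otimes\nu$, with $f,g$ bounded. Then for $0\le c<1$,*
$$\int p^{1/2}\exp\Big(-\frac{(1-c)\|x+y\|^2}{8\epsilon}\Big)d\pi\le(1-c^2)^{-d/4}.$$
*In particular, if $\mu,\nu\in\mathcal P(B_R)$, then $\int p^{1/2}d\pi\le K_R^{1/2}$.*

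Thus $p$ rarely exceeds $K_R$ by much. This lets us approximate every entropic potential by one with slightly more than $K_R$ atoms, which gives the next result.

**Theorem 2.2.** *Let $R^2\ge\epsilon$ and $\nu\in\mathcal P(B_R)$. Then*
$$\mathbb E\sup_{\mu\in\mathcal P(B_R)}|OT_2^\epsilon(\mu,\hat\nu)-OT_2^\epsilon(\mu,\nu)|\le CR^2\sqrt{d\log(3n)}\,(K_R/n)^{1/6}.$$
*If the supremum is restricted to $\mathcal P^N(B_R)$, the last factor can be replaced by $(N/n)^{1/2}$.*

## 3 SAMPLE COMPLEXITY OF THE SYNTHESIS PROBLEM

In this section $\sigma,\epsilon,m,\lambda$ and $\rho>0$ are fixed, $n=\lceil e^{\rho d}\rceil$, and $d\to\infty$. We write $\hat{\mathcal V}=\{\hat\nu_j\}$. Upper bounds are uniform over $\mathcal V\subset\mathcal C$.

**Theorem 3.1.** *Suppose that $\Gamma(\kappa)>1/2$, which holds for every $\kappa\ge1$.*

*(a) If $\rho<\Gamma(\kappa)$, then $\liminf\mathcal R_n^S(\mathcal C)/d>0$.*

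*(b) If $\rho>\Gamma(\kappa)$, then $\hat\mu\in\arg\min_{\mathcal C}S^\epsilon_{\lambda,\hat{\mathcal V}}$ has exponentially small excess risk.*

The entropic functional behaves differently, because its minimizer can collapse.

**Theorem 3.2.**

*(a) If $\kappa\le1$, the constant estimator $\delta_0$ has excess risk at most $\epsilon\log2$ for $F^\epsilon_{\lambda,\mathcal V}$.*

*(b) If $\kappa>1$ and $\rho<\Lambda(\kappa)$, then $\liminf\mathcal R_n^F(\mathcal C)/d>0$.*

*(c) If $\rho>\Gamma(\kappa)$, then MMA's estimator $\hat\mu\in\arg\min_{\mathcal P^n(\mathbb R^d)}F^\epsilon_{\lambda,\hat{\mathcal V}}$ has exponentially small excess risk.*

*(d) If $\kappa>1$, $m=1$ and $\rho\ge\Lambda(\kappa)$, then $\mathcal R_n^F(\mathcal C)/d\to0$.*

Since $\Lambda(1)=1/2$, the sample size needed for risk $o(d)$ jumps from zero to at least $e^{d/2}$ as $\sigma^2$ crosses $2\epsilon$. Part (b) also shows that for $\kappa>1$ the constant in MMA's Theorem 3.1 must satisfy
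$$C^*_{d,\epsilon,\sigma}\ge(e\kappa)^{d/4-o(d)},$$
even if their estimator is replaced by another.

On $\mathcal H_\sigma$ we can find the risk itself. Define
$$\mathcal E(\rho)=\begin{cases}\frac\kappa2e^{-2\rho},&\rho\le\frac12\log\kappa,\\[2pt](\Lambda(\kappa)-\rho)_+,&\rho>\frac12\log\kappa.\end{cases}$$

**Theorem 3.3.** *Let $\kappa>1$ and $\rho\ge1/2$. Then $\liminf\mathcal R_n^F(\mathcal H_\sigma)/(\epsilon d)\ge\mathcal E(\rho)$. If $m=1$, or if $m$ is arbitrary and $\rho\le\frac12\log\kappa$, the limit exists and equals $\mathcal E(\rho)$.*

In particular, for $e^{d/2}\le n\le\kappa^{d/2}$ and any $m$,
$$\mathcal R_n^F(\mathcal H_\sigma)=(1+o(1))\,\frac{\sigma^2d}{4}\,n^{-2/d}.$$
This is the familiar rate of unregularized transport, and $\epsilon$ does not appear even in the constant.

## 4 SAMPLE COMPLEXITY OF THE ANALYSIS PROBLEM

Let $T^\epsilon_{\mu\to\nu}(x)$ be the conditional mean of $Y$ given $X=x$ under the optimal entropic plan. MMA recover the coefficients of a barycenter $\mu$ as the null vector of the matrix
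$$[A_\mu^\epsilon]_{ij}=\int\langle T^\epsilon_{\mu\to\nu_i}(x)-x,\;T^\epsilon_{\mu\to\nu_j}(x)-x\rangle\,d\mu(x).$$
Call $(\mu,\nu_1,\nu_2)$ *well posed* if:

- all three measures lie in $\mathcal G_\sigma$;
- $\mu$ minimizes $F^\epsilon_{\lambda_*,\{\nu_1,\nu_2\}}$ over $\mathcal P_2$ for some $\lambda_*$;
- one eigenvalue of $A_\mu^\epsilon$ is $0$ and the other is at least $2\epsilon$.

Then $\lambda_*$ is unique, and the triple satisfies the structural hypotheses of MMA's Theorem 4.2.

**Theorem 4.1.** *There are absolute constants $c_1,\kappa_0>0$ such that the following holds for $\kappa\ge\kappa_0$ and all large $d$. If $n\le(c_1\kappa/\log\kappa)^{d/4}$, then for every estimator $\hat\lambda$ based on $n$ samples from each of $\mu,\nu_1,\nu_2$, some well-posed triple has*
$$\mathbb E\|\hat\lambda-\lambda_*\|^2\ge1/9.$$

The examples are supported in a ball $\Omega$ of radius $O(\sigma\sqrt d)$. Hence the dimension-free constant in MMA's Corollary 4.3 must grow exponentially in $\mathrm{diam}(\Omega)^2/\epsilon$, for any estimator.

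## 5 CONCLUSIONS AND OPEN PROBLEMS

For subgaussian references, the dimension-free rates begin only after an exponential number of samples. For synthesis, this number is governed by the transport cost of a Gaussian. We have not determined: (a) the entropic threshold for $m\ge2$ within the interval (1); (b) the leading constant of the risk for $\rho<1/2$; (c) the Sinkhorn threshold when $\Gamma(\kappa)\le1/2$; (d) the exact exponent for analysis, where our lower bound is about half the exponent for synthesis.

---

## A BACKGROUND

Dividing all points by $\sqrt\epsilon$ divides all costs by $\epsilon$. We therefore set $\epsilon=1$ and $\sigma^2=2\kappa$, and write $OT$ for $OT_2^1$. The penalty in $OT$ is the mutual information $I(X;Y)$. We put $k(x,y)=e^{-\|x-y\|^2/2}$, and $W_2$ is the usual Wasserstein distance. We write $\mu^R$ for the image of $\mu$ under the metric projection onto $B_R$.

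### A.1 Background on Entropic Transport

We use four known facts.

**(F1)** (Nutz, 2021.) For $\mu,\nu\in\mathcal P_2$,
$$OT(\mu,\nu)=\sup_{f\in L^1(\mu)}\Big\{\int f\,d\mu-\int\log\Big(\int e^{f(x)}k(x,y)\,d\mu(x)\Big)d\nu(y)\Big\}.$$
For compact supports, a bounded $f$ attains the supremum. A coupling with density $e^{f(x)+g(y)}k(x,y)$, with $f,g$ bounded, is optimal and has cost $\int f\,d\mu+\int g\,d\nu$. The formula shows that $OT$, and by scaling every $OT_2^\eta$, satisfies Jensen's inequality in each argument.

**(F2)** (Cf. Eckstein and Nutz, 2022, Theorem 3.7.) For every $\eta>0$,
$$|OT_2^\eta(\mu,\nu)-OT_2^\eta(\mu',\nu)|\le W_2(\mu,\mu')\big(M_2(\mu)^{1/2}+M_2(\mu')^{1/2}+M_2(\nu)^{1/2}\big).$$
This follows by gluing an optimal plan to a $W_2$-optimal coupling and applying data processing.

**(F3)** (Feydy et al., 2019, Theorem 1 and Proposition 4.) On a compact set, $\mathcal S_2^1\ge0$ and $\nu\mapsto OT(\nu,\nu)$ is concave. By (F2), nonnegativity extends to $\mathcal P_2$.

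**(F4)** (Rogers, 1963.) For $d\ge9$ and $T>1$, the ball $B_R$ is covered by at most $Cd^3T^d$ balls of radius $R/T$. After projection, their centers lie in $B_R$.

**Lemma A.1.** *Let $X\sim\mu$, let $(X,Y_j)$ be optimal for $OT(\mu,\nu_j)$, and put $\bar Y=\sum_j\lambda_j\mathbb E[Y_j|X]$. If $X'\sim\mu'$ is a square-integrable function of $X$, then*
$$F^1_{\lambda,\mathcal V}(\mu')\le F^1_{\lambda,\mathcal V}(\mu)+\tfrac12\mathbb E\|X'-\bar Y\|^2-\tfrac12\mathbb E\|X-\bar Y\|^2.$$
*Hence a minimizer over $\mathcal P_2$ or $\mathcal P^N(\mathbb R^d)$ has $X=\bar Y$, and is dominated by $\sum_j\lambda_j\nu_j$ in convex order.*

*Proof.* Use the couplings $(X',Y_j)$, expand the squares, and note that $I(X';Y_j)\le I(X;Y_j)$. For the last claim, take $X'=\bar Y$ and apply Jensen's inequality. ∎

For $\mathcal P_2$, the last claim is also in MMA. Minimizers over $\mathcal P_2$ exist by their Proposition 2.1. The other minimizers we use exist by (F2) and compactness: $\mathcal C$ is $W_2$-compact, and for compactly supported references Lemma A.1 confines the search to a convex hull. We take measurable selections throughout.

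### A.2 Background on Subgaussian Measures

**Lemma A.2.** *Fix $P>\kappa$, let $R^2=Pd$, and put $\tau(\nu)=\int(\|y\|-R)_+^2d\nu$. Then $\sup_{\nu\in\mathcal H_\sigma}\tau(\nu)$ is exponentially small.*

*Proof.* Let $u=1/\kappa-1/P$ and $Z\sim\mathcal N(0,I_d)$. Since $e^{u\|y\|^2/2}=\mathbb Ee^{\sqrt u\langle Z,y\rangle}$, we have $\int e^{u\|y\|^2/2}d\nu\le2(P/\kappa)^{d/2}$. Also $(\|y\|-R)_+^2\le\frac2ue^{u(\|y\|^2-R^2)/2}$. Therefore
$$\tau(\nu)\le\frac4u\exp\Big(-\frac d2\Big(\frac P\kappa-1-\log\frac P\kappa\Big)\Big).\qquad∎$$

**Lemma A.3.** *Fix $0<P<s$ and $r>1/2$. Let $R^2=Pd$, and let $\zeta$ be the empirical measure of $M\ge e^{rd}$ independent uniform points of $B_R$. For large $d$, with probability at least $1-e^{-d}$,*
$$\int e^{\langle t,y\rangle}d\zeta\le2e^{s\|t\|^2/2}\quad\forall t,\qquad\int e^{\langle v,y\rangle^2/(2s)}d\zeta\le2(1-P/s)^{-1/2}\quad\forall\,\|v\|\le1.$$

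*Proof.* For $Y$ uniform on $B_R$ and $\|v\|=1$,
$$\mathbb E\langle v,Y\rangle^{2l}=\frac{R^{2l}(2l-1)!!}{(d+2)(d+4)\cdots(d+2l)}\le P^l(2l-1)!!,$$
and the odd moments vanish. So the functions
$$e^{\langle t,y\rangle-s\|t\|^2/2}\qquad\text{and}\qquad(1-P/s)^{1/2}e^{\langle v,y\rangle^2/(2s)}$$
have mean at most $1$. On $B_R$ both lie in $[0,e^{d/2}]$. By Chernoff's bound, the $\zeta$-average of any one of them exceeds $3/2$ with probability at most $\exp(-Me^{-d/2}/12)$.

The first function is at most $1$ when $\|t\|>2R/s$. On the remaining parameter sets, the logarithms are $3R$-Lipschitz in $t$ and $d$-Lipschitz in $v$. Hence nets of size $(Cd)^d$ approximate all the functions within a factor $4/3$. A union bound finishes the proof, since $Me^{-d/2}$ grows exponentially. ∎

## B PROOFS FOR SECTION 2

### B.1 Proof of Proposition 2.1

The form of $p$ gives the identity
$$p(x,y)\,p(x',y')\,e^{-\langle x-x',y-y'\rangle}=p(x,y')\,p(x',y).$$
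Let $b=p^{1/2}\pi$. By the arithmetic-geometric mean inequality,
$$\iint e^{-\frac12\langle x-x',y-y'\rangle}db\,db\le\frac12\iint\big(p(x,y')+p(x',y)\big)\,d\pi(x,y)\,d\pi(x',y')=1.$$
With $z=(x+y)/2$ we have $\langle x-x',y-y'\rangle\le\|z-z'\|^2$. So the image $a$ of $b$ under $z$ satisfies $\iint k\,da\,da\le1$.

Put $\alpha=e^{-\|z\|^2/2}a$, and let $\alpha_l=\int z^ld\alpha$ for multi-indices $l$. Then
$$\sum_l\frac{\alpha_l^2}{l!}=\iint e^{\langle z,z'\rangle}d\alpha\,d\alpha\le1.$$
Expand $e^{c\|z\|^2/2}=\sum_lu_lz^l$. The coefficients satisfy
$$\sum_ll!\,u_l^2=\Big(\sum_{i\ge0}\binom{2i}{i}\Big(\frac{c^2}4\Big)^i\Big)^d=(1-c^2)^{-d/2}.$$
By the Cauchy–Schwarz inequality,
$$\int e^{-(1-c)\|z\|^2/2}da=\sum_lu_l\alpha_l\le(1-c^2)^{-d/4}.$$
This is the first claim. For the second, use $\|z\|\le R$ and optimize over $c$. ∎

### B.2 Proof of Theorem 2.2

Write $L=R^2\ge1$ and $K=K_R$. Let $\Psi$ be the class of functions
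$$\psi(y)=\log\int e^{\langle x,y\rangle}d\alpha(x),\qquad\alpha\in\mathcal P(B_R),$$
and let $\Psi_N$ be the subclass with $\alpha\in\mathcal P^N(B_R)$. These functions are bounded by $L$ on $B_R$.

In (F1), normalize $e^{f(x)-\|x\|^2/2}\mu$ to a probability measure $\alpha$. This gives
$$|OT(\mu,\hat\nu)-OT(\mu,\nu)|\le\tfrac12|M_2(\hat\nu)-M_2(\nu)|+\sup_{\psi\in\Psi}\Big|\int\psi\,d(\hat\nu-\nu)\Big|,\tag{2}$$
with $\Psi_N$ in place of $\Psi$ when $\mu$ has at most $N$ atoms. The first term has mean at most $L/\sqrt n$. The right side is at most $3L$, so we may assume $N\le n$ and $K\le n$ in the respective claims.

**Step 1: finitely many atoms.** Let $\psi=\log\sum_{i\le N}a_ie^{\langle x_i,\cdot\rangle}$. We make three changes, each of which moves $\psi$ by at most $L/n$ on $B_R$:

1. Raise each $a_i$ to at least $e^{-2L}/n^2$.
2. Round $\log a_i$ to a grid of mesh $L/n$, which needs at most $3n^2$ values.
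3. Round $x_i$ to an $R/n$-net of $B_R$ with at most $(3n)^d$ points.

So $\Psi_N$ has a uniform $3L/n$-net of size at most $(3n)^{(d+2)N}$. Hoeffding's maximal inequality gives
$$\mathbb E\sup_{\psi\in\Psi_N}\Big|\int\psi\,d(\hat\nu-\nu)\Big|\le CL\sqrt{Nd\log(3n)/n}.\tag{3}$$
With (2), this proves the second claim.

**Step 2: sampling.** We show that for every $Q\in\mathcal P(B_R)$ and $\psi\in\Psi$, there are $\tilde\psi\in\Psi_N$ and $b\in\mathbb R$ with
$$\|\psi-\tilde\psi-b\|_{L^1(Q)}\le10L\beta,\qquad\text{where }\beta=3(K/N)^{1/4}.\tag{4}$$
If $\beta>1/2$, take $\tilde\psi=0$ and $b=0$.

Otherwise, let $\alpha$ represent $\psi$, and consider $\pi=e^{\langle x,y\rangle-\psi(y)}\alpha\otimes Q$. Its second marginal is $Q$. Its first marginal has the form $\mu=e^\phi\alpha$ with $\phi$ bounded. So $\pi$ has density $p=e^{\langle x,y\rangle-\phi(x)-\psi(y)}$ with respect to $\mu\otimes Q$. By Proposition 2.1 and Markov's inequality, $\pi(p>T)\le\sqrt{K/T}$ for all $T>0$.

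Draw $X_1,\dots,X_N$ independently from $\mu$, and put $W(y)=\frac1N\sum_ip(X_i,y)$, which has mean $1$. Split $p$ at the level $T$. For each $y$, the lower part has variance at most $T$. Thus
$$\mathbb E\int|W-1|\,dQ\le\sqrt{T/N}+2\sqrt{K/T},$$
and the right side equals $\beta$ for $T=\sqrt{KN}$. Fix a realization with $\int|W-1|\,dQ\le\beta$.

By construction, $\log W=\tilde\psi+b-\psi$ for some $\tilde\psi\in\Psi_N$ and $b\in\mathbb R$. So $\log W$ oscillates by at most $4L$ on $B_R$. At some point $|W-1|\le1/2$, and hence $|\log W|\le5L$ on $B_R$. Treating the cases $W\ge1/2$ and $W<1/2$ separately gives $|\log W|\le10L|W-1|$. This proves (4).

**Step 3: conclusion.** Apply (4) with $Q=(\nu+\hat\nu)/2$. The supremum in (2) exceeds the one in (3) by at most $20L\beta$. The choice $N=\lceil K^{1/3}n^{2/3}\rceil$ proves the first claim. ∎

## C PROOFS FOR SECTION 3

### C.1 Proofs of Theorems 3.1(b) and 3.2(c)

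Choose $P>\kappa$ with $\Gamma(P)<\rho$. Let $R^2=Pd$, and let $\tau$ be as in Lemma A.2.

**Claim.** *Let $\nu\in\mathcal H_\sigma$. Let $\tilde\mu$ be a random measure, possibly depending on $\hat\nu$, such that $\mathbb E\tau(\tilde\mu)$ is exponentially small. Then $\mathbb E|OT(\tilde\mu,\hat\nu)-OT(\tilde\mu,\nu)|$ is exponentially small.*

For every $\mu$ we have $W_2^2(\mu,\mu^R)\le\tau(\mu)$ and $M_2(\mu)^{1/2}\le R+\tau(\mu)^{1/2}$. By (F2), projecting $\tilde\mu$, $\nu$ and $\hat\nu$ onto $B_R$ changes the difference by at most $C(R\sqrt t+t)$, where $t=\tau(\tilde\mu)+\tau(\nu)+\tau(\hat\nu)$. Since $\mathbb E\tau(\hat\nu)=\tau(\nu)$, this has exponentially small mean. Theorem 2.2 bounds the projected difference by $\mathrm{poly}(d)\,e^{-(\rho-\Gamma(P))d/6}$ in expectation. The Claim follows.

**Sinkhorn functional.** Up to a term that does not depend on $\mu$,
$$S^1_{\lambda,\mathcal V}(\mu)-S^1_{\lambda,\hat{\mathcal V}}(\mu)=\sum_j\lambda_j\big(OT(\mu,\nu_j)-OT(\mu,\hat\nu_j)\big).$$
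The excess risk is nonnegative. It is at most the sum of the absolute values of the right side at $\hat\mu$ and at a minimizer of $S^1_{\lambda,\mathcal V}$ over $\mathcal C$. Both measures lie in $\mathcal H_\sigma$, so the Claim applies.

**Entropic functional.** Let $\mu^*$ minimize $F^1_{\lambda,\mathcal V}$. Let $\mu_n^*$ be the empirical measure of $n$ fresh draws from $\mu^*$. The integrand of $\tau$ is convex, so Lemma A.1 gives $\mathbb E\tau(\hat\mu)\le\sum_j\lambda_j\tau(\nu_j)$. The same lemma gives $\mu^*\in\mathcal H_\sigma$. By the Claim, up to errors of exponentially small mean,
$$F^1_{\lambda,\mathcal V}(\hat\mu)\approx F^1_{\lambda,\hat{\mathcal V}}(\hat\mu)\le F^1_{\lambda,\hat{\mathcal V}}(\mu_n^*)\approx F^1_{\lambda,\mathcal V}(\mu_n^*)\approx F^1_{\lambda,\mathcal V}(\mu^*).$$
The last step uses the Claim with $\mu^*$ as the sampled measure. ∎

### C.2 Proofs of the Lower Bounds

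**The prior.** Fix $0<P<\kappa$ and $r>\max(\rho,1/2)$. Let $R^2=Pd$ and $M=\lceil e^{rd}\rceil$. Let $\omega$ be uniform on $B_R$. By Stirling's formula, its differential entropy is
$$h(\omega)=\tfrac d2\log(2\pi eP)-O(\log d).$$
Put $q=1$ if $\mathcal C=\mathcal H_\sigma$, and $q=\frac12\sqrt{1-P/\kappa}$ if $\mathcal C=\mathcal G_\sigma$. Draw $z_1,\dots,z_M$ independently from $\omega$, and let all $m$ references equal
$$\nu=(1-q)\delta_0+\frac qM\sum_i\delta_{z_i}.$$
By Lemma A.3 with $s=\kappa$, the event $G=\{\nu\in\mathcal C\}$ has probability at least $1-e^{-d}$. We use the prior conditioned on $G$, and write $\mathbb E'$ for the corresponding expectation. Using the identity coupling,
$$OT(\nu,\nu)\le H(\nu)\le q\log M+\log2,\tag{5}$$
where $H$ is Shannon entropy.

**The posterior mean.** Let $\mathcal O$ consist of the $mn$ observations together with the indices of the atoms they came from. Unobserved atoms still have law $\omega$ given $\mathcal O$. So $\mathbb E[\nu|\mathcal O]$ is within $mn/M$ in total variation of
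$$\omega_q=(1-q)\delta_0+q\omega.$$
The measure $\bar\nu=\mathbb E[\nu|\mathcal O,G]$ is within $\mathbb P(G^c|\mathcal O)$ of $\mathbb E[\nu|\mathcal O]$, and $\mathbb E'\,\mathbb P(G^c|\mathcal O)\le\mathbb P(G^c)/\mathbb P(G)$. On $\mathcal P(B_R)$ we have $W_2^2\le4R^2\,TV$. Therefore
$$\mathbb E'\,W_2(\bar\nu,\omega_q)\ \text{ is exponentially small.}\tag{6}$$
By (F1), for any estimator $\hat\mu$ and any $\eta>0$,
$$\mathbb E'\,OT_2^\eta(\hat\mu,\nu)\ge\mathbb E'\,OT_2^\eta(\hat\mu,\bar\nu).\tag{7}$$

**Proof of Theorem 3.1(a).** The minimum of the Sinkhorn functional is $0$, so the loss is $\mathcal S_2^1(\hat\mu,\nu)$. By (7), the inequality $\mathcal S_2^1(\hat\mu,\bar\nu)\ge0$, and (5),
$$\mathbb E'\,\mathcal S_2^1(\hat\mu,\nu)\ge\tfrac12\mathbb E'\,OT(\bar\nu,\bar\nu)-\tfrac12(q\log M+\log2).$$
By (6), (F2) and concavity, $\mathbb E'\,OT(\bar\nu,\bar\nu)\ge q\,OT(\omega,\omega)-o(1)$.

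To bound $OT(\omega,\omega)$, let $(X,Y)$ be a self-coupling of $\omega$ with finite information. Define $c\in(-1,1)$ by $\frac12\mathbb E\|X-Y\|^2=P(1-c)d$. Then $\frac12\mathbb E\|X+Y\|^2\le P(1+c)d$. Gaussians maximize entropy for a given second moment, so
$$h(X,Y)\le d\log(2\pi eP)+\tfrac d2\log(1-c^2).$$
Hence $I(X;Y)=2h(\omega)-h(X,Y)\ge-\frac d2\log(1-c^2)-O(\log d)$. It follows that $OT(\omega,\omega)\ge d\,\Gamma(P)-O(\log d)$, and
$$\liminf\mathcal R_n^S(\mathcal C)/d\ge\tfrac q2\big(\Gamma(P)-r\big).$$
Since $\Gamma(\kappa)>\max(\rho,1/2)$, we can choose $P$ and $r$ to make this positive. ∎

**Proof of Theorem 3.2(b) and of the lower bound in Theorem 3.3.** Fix $\eta\ge1$. Every coupling with marginal $\nu$ has information at most $H(\nu)$. With (5), this gives
$$OT(\hat\mu,\nu)-\min_\mu OT(\mu,\nu)\ge OT(\hat\mu,\nu)-H(\nu)\ge OT_2^\eta(\hat\mu,\nu)-\eta H(\nu).$$
Projecting $\hat\mu$ onto $B_R$ can only decrease $OT_2^\eta(\hat\mu,\bar\nu)$. So by (7), (6) and (F2),
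$$\mathbb E'\,OT_2^\eta(\hat\mu,\nu)\ge\inf_\mu OT_2^\eta(\mu,\omega_q)-o(1).$$

Take any coupling with $Y\sim\omega_q$, and condition on $Y\ne0$. By the chain rule for information, its cost is at least $q$ times the cost of the conditioned coupling, in which $Y\sim\omega$. For the latter, Shannon's lower bound gives
$$I(X;Y)\ge h(\omega)-h(Y-X)\ge h(\omega)-\frac{\mathbb E\|X-Y\|^2}{2\eta}-\frac d2\log(2\pi\eta).$$
Combining these estimates,
$$\liminf\mathcal R_n^F(\mathcal C)/d\ge q\,\eta\Big(\frac12\log\frac{eP}\eta-r\Big).\tag{8}$$

For Theorem 3.2(b), take $\eta=1$, and choose $P$ and $r$ with $r<\Lambda(P)$. For Theorem 3.3 we have $q=1$. Let $P\uparrow\kappa$ and $r\downarrow\rho$, and take $\eta=\max(1,\kappa e^{-2\rho})$. The positive part of the right side of (8) tends to $\mathcal E(\rho)$. ∎

### C.3 Proof of Theorem 3.2(a)

Let $\nu\in\mathcal H_\sigma$, and let $(X,Y)$ be any coupling of $\mu$ and $\nu$. The Gibbs variational principle, applied conditionally on $X$, gives
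$$\mathbb E\langle X,Y\rangle\le I(X;Y)+\log2+\tfrac\kappa2M_2(\mu).$$
For $\kappa\le1$ it follows that $OT(\mu,\nu)\ge\frac12M_2(\nu)-\log2=OT(\delta_0,\nu)-\log2$. Averaging over the references proves the claim. ∎

### C.4 Proof of the Upper Bound in Theorem 3.3, and of Theorem 3.2(d)

Fix $P>\kappa$ and $0<\rho''<\rho'<\rho$. Let $R^2=Pd$ and $N=\lfloor e^{\rho'd}\rfloor$. The estimator projects the samples onto $B_R$ and minimizes the empirical functional over $\mathcal P^N(B_R)$.

Let $F_R$ be the functional with references $\nu_j^R$, and let $\mu^*$ minimize it. By Lemma A.1, $\mu^*\in\mathcal P(B_R)$. Projecting both coordinates of a coupling decreases distance and information, so $F_R(\mu^*)\le\min F^1_{\lambda,\mathcal V}$. On $\mathcal P(B_R)$, the two functionals differ by $o(1)$, by Lemma A.2 and (F2). By the second claim of Theorem 2.2, the excess risk is therefore at most
$$\min_{\mathcal P^N(B_R)}F_R-F_R(\mu^*)+o(1).\tag{9}$$

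**Any $m$.** By (F4), for large $d$ there is a cover of $B_R$ by at most $N$ balls of radius $Re^{-\rho''}$. Apply Lemma A.1 to $X\sim\mu^*$, with $X'$ the nearest center. Since $X=\bar Y$, the quantity (9) is at most $\frac12Pde^{-2\rho''}+o(1)$. Letting $P\downarrow\kappa$ and $\rho''\uparrow\rho$ gives
$$\limsup\mathcal R_n^F(\mathcal H_\sigma)/d\le\tfrac\kappa2e^{-2\rho}.$$

**The case $m=1$ and $\rho>\frac12\log\kappa$.** Choose the parameters so that $\frac12\log P<\rho''$, and write $\nu=\nu_1^R$. For a probability measure $\alpha$, let
$$\ell_\alpha(y)=-\log\int k(x,y)\,d\alpha(x)\ge0.$$
Taking $f=0$ in (F1) gives $F_R(\mu^*)\ge\int\ell_{\mu^*}d\nu$. Conversely, the plan $e^{\ell_\alpha(y)}k(x,y)\,\alpha\otimes\nu$ has second marginal $\nu$ and a first marginal $\mu\ll\alpha$. Its information is at most its relative entropy with respect to $\alpha\otimes\nu$, so $F_R(\mu)\le\int\ell_\alpha d\nu$. It thus suffices to bound $\int(\ell_\alpha-\ell_{\mu^*})\,d\nu$ for some $\alpha\in\mathcal P^N(B_R)$.

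Take $\alpha=\frac12(\alpha_1+\alpha_2)$, where:

- $\alpha_1$ is the empirical measure of $\lfloor N/2\rfloor$ draws from $\mu^*$;
- $\alpha_2$ is uniform on the centers of a cover of $B_R$ by at most $Cd^3P^{d/2}\le N/2$ balls of radius $\sqrt d$.

The second part guarantees, for all $y\in B_R$, that
$$\ell_\alpha(y)\le d\,\Lambda(P)+O(\log d).\tag{10}$$
If $\ell_{\mu^*}(y)>\rho''d$, then (10) gives $\ell_\alpha(y)-\ell_{\mu^*}(y)\le d(\Lambda(P)-\rho'')+O(\log d)$.

Otherwise, $w=e^{-\ell_{\mu^*}(y)}\ge e^{-\rho''d}$. Since $0\le k\le1$, Chebyshev's inequality gives $e^{-\ell_{\alpha_1}(y)}\ge w/2$, except with the exponentially small probability $4/(\lfloor N/2\rfloor w)$. Using (10) on the exceptional event, we get $\mathbb E\ell_\alpha(y)\le\ell_{\mu^*}(y)+\log4+o(1)$.

Integrating in $y$ shows that (9) is at most $d(\Lambda(P)-\rho'')_++o(d)$. Letting $P\downarrow\kappa$ and $\rho''\uparrow\rho$ completes the proof of Theorem 3.3. Theorem 3.2(d) follows, because $\mathcal G_\sigma\subset\mathcal H_\sigma$ and $\mathcal E(\rho)=0$ for $\rho\ge\Lambda(\kappa)$. ∎

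## D PROOF OF THEOREM 4.1

We take $\kappa_0=10^5$ and $c_1=1/4000$; these values are not optimized. Let $d$ be large, and put
$$P=\kappa/20,\qquad R=\sqrt{Pd},\qquad D=10\sqrt{d\log\kappa},\qquad\xi=\kappa^{-4d}.$$
Then $(R/D)^2=\kappa/(2000\log\kappa)\ge4$.

**Step 1: separated sites.** Draw $M_0=\lfloor(R/D)^d/8\rfloor$ uniform points of $B_R$, and delete each point that has another within distance $D$. A given point is deleted with probability at most $1/8$. So at least half of the points remain with probability at least $3/4$. Since $M_0\ge e^{0.6d}$, Lemma A.3 applies with $s=2P$. We obtain $D$-separated points $z_1,\dots,z_M\in B_R$, with $M_0/2\le M\le\kappa^{d/2}$, such that
$$\frac1M\sum_ie^{\langle v,z_i\rangle^2/(4P)}\le8\qquad\text{for all }\|v\|\le1.\tag{11}$$
Any quantity bounded by $M\,\mathrm{poly}(d)\,e^{-D^2/18+O(D)}$ is at most $\xi$. We use this repeatedly.

**Step 2: the measures.** Fix signs $\theta\in\{\pm1\}^M$, a unit vector $e_1$, and $\lambda\in\{(\frac34,\frac14),(\frac14,\frac34)\}$. Put
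$$y_{1,i}=z_i+\theta_ie_1,\qquad y_{2,i}=z_i-\theta_ie_1,\qquad x_i=\lambda_1y_{1,i}+\lambda_2y_{2,i}=z_i\pm\tfrac12\theta_ie_1.$$
Let $\mu=\frac1M\sum_i\delta_{x_i}$. Let $U_{j,i}$ be uniform on the ball of radius $1/2$ about $y_{j,i}$, which we call cell $i$. Let $\nu_j^0=\frac1M\sum_iU_{j,i}$. A point $y$ of cell $l$ has $\|y-x_l\|\le2$, and $\|y-x_i\|\ge D-3$ for $i\ne l$.

We now perturb $\nu_j^0$ so that $\mu$ becomes an exact barycenter. Fix $j$. We seek affine functions $w_l$ such that the measure
$$b_j(dy)=\sum_l\frac{w_l(y)}{k(x_l,y)}\,U_{j,l}(dy)$$
satisfies
$$\int h(y)\,k(x_i,y)\,db_j(y)=h(y_{j,i})\qquad\text{for all }i\text{ and all affine }h.\tag{12}$$
Since $h(y_{j,i})=\int h\,dU_{j,i}$, this is the linear system $w=\mathbf 1-\mathcal Lw$. Here $(\mathcal Lw)_i$ is the affine function defined by
$$\int h\,(\mathcal Lw)_i\,dU_{j,i}=\sum_{l\ne i}\int h\,w_l\,\frac{k(x_i,\cdot)}{k(x_l,\cdot)}\,dU_{j,l}\qquad\text{for all affine }h.$$
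The constant $1$ and the coordinates of $2\sqrt{d+2}\,(y-y_{j,i})$ form an orthonormal basis of the affine functions in $L^2(U_{j,i})$. They are bounded by $\mathrm{poly}(d)$ on all cells. So $\|\mathcal L\|\le\xi$ in the norm $\max_l\sup_{\text{cell }l}|w_l|$. A Neumann series gives a solution with $|w_l-1|\le2\xi$ on cell $l$. In particular, $b_j$ is a positive measure.

Let $\pi_j=k(x,y)\,\mu(dx)\,b_j(dy)$. By (12), its first marginal is $\mu$. Define $\nu_j$ to be its second marginal. On cell $i$,
$$\frac{d\nu_j}{d\nu_j^0}(y)=w_i(y)\Big(1+\sum_{l\ne i}\frac{k(x_l,y)}{k(x_i,y)}\Big)=1+O(\xi).\tag{13}$$
The density of $\pi_j$ with respect to $\mu\otimes\nu_j$ is $k(x,y)e^{g(y)}$, where $g(y)=-\log\int k(x,y)\,d\mu(x)$. By (F1), $\pi_j$ is optimal and $OT(\mu,\nu_j)=\int g\,d\nu_j$. By (12), $T^1_{\mu\to\nu_j}(x_i)=y_{j,i}$.

**Step 3: $\mu$ is a global minimizer.** Let $u_j(x)=\int k(x,y)\,db_j(y)$ and $\Phi=\sum_j\lambda_j\log u_j$. Apply (F1) with the two arguments exchanged and with the potential $g$. For every $\mu'\in\mathcal P_2$, this gives
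$$F^1_{\lambda,\mathcal V}(\mu')\ge F^1_{\lambda,\mathcal V}(\mu)-\int\Phi\,d\mu'.$$
So it suffices to show that $\Phi\le0$.

If $\|x-x_i\|\ge D/3$ for all $i$, then $u_j(x)\le Me^{-D^2/18+O(D)}<1$, and so $\Phi(x)<0$.

Now suppose that $\|x-x_i\|\le D/3$ for some $i$. We have $\nabla^2\log u_j(x)=\Sigma-I_d$, where $\Sigma$ is the covariance of the probability measure proportional to $k(x,y)\,db_j(y)$. That measure gives mass at most $Me^{-D^2/6+O(D)}\le\xi$ to the cells other than $i$. Hence
$$\Sigma\preceq\big(\tfrac14+\xi(2R+3)^2\big)I_d\preceq I_d,$$
and $\Phi$ is concave on the ball of radius $D/3$ about $x_i$. By (12), $\Phi(x_i)=0$ and $\nabla\Phi(x_i)=\sum_j\lambda_j(y_{j,i}-x_i)=0$. Thus $\Phi\le0$ on this ball as well.

**Step 4: the triple is well posed.** We have $y_{1,i}-x_i=2\lambda_2\theta_ie_1$ and $y_{2,i}-x_i=-2\lambda_1\theta_ie_1$. So $A_\mu^1=4aa^\top$ with $a=(\lambda_2,-\lambda_1)$, and its eigenvalues are $0$ and $5/2$.

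Each of the three measures is at most twice a uniform mixture of measures supported within $3/2$ of the sites $z_i$. On the $i$th such support, $\langle v,y\rangle^2\le2\langle v,z_i\rangle^2+9/2$ for every unit vector $v$. By (11), the integral of $e^{\langle v,y\rangle^2/(8P)}$ against each measure is at most $16e^{9/(16P)}\le32$. Jensen's inequality then bounds the integral of $e^{\langle v,y\rangle^2/(40P)}$ by $2$. Since $40P=\sigma^2$, all three measures lie in $\mathcal G_\sigma$.

**Step 5: the two weights are indistinguishable.** Let $\theta$ be uniform. By (13), replacing $\nu_j$ by $\nu_j^0$ changes the law of the data by $O(n\xi)$ in total variation. After this replacement, each of the $3n$ observations picks a uniform index $i$. If the indices are distinct, the observations involve independent uniform signs, and their joint law is the same for both values of $\lambda$.

The two laws of the data are therefore within $9n^2/M+O(n\xi)$ in total variation. For $n\le(c_1\kappa/\log\kappa)^{d/4}$ we have $n^2/M\le C2^{-d/2}$, so this distance tends to $0$.

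The two weight vectors are at squared distance $1/2$. The squared errors of any estimate against the two of them thus sum to at least $1/4$. The average risk is at least $\frac18(1-o(1))$, which exceeds $1/9$ for large $d$. ∎
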